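# Finding a One-Flip Optimal Gaussian–Bernoulli Secure Estimate Is PLS-Complete for a Fixed Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian–Bernoulli secure (GBS) estimator of Chen, Yang, Duan, Li and Shi stops when no single change of an observation indicator, followed by refitting, lowers its cost by more than $\varepsilon$. It needs at most $J_0/\varepsilon$ iterations, where $J_0$ is the initial cost. This paper shows how little that guarantee can be improved. We construct one stable, observable, time-invariant system, for which only the measurements and the horizon $N$ vary. For this system, meeting the stopping criterion is PLS-complete at $\varepsilon=0$, and also at $\varepsilon=2^{-N^\delta}$ for every fixed $\delta>0$. Hence no algorithm meets it in time polynomial in the input length and $\log(1/\varepsilon)$, unless every problem in PLS is solvable in polynomial time. Global minimization is NP-hard for the same system. We also prove, unconditionally, that the bound $J_0/\varepsilon$ is attained up to a constant factor for every rule of choosing improving flips, when $\varepsilon$ lies between $2^{-N/6}$ and a small constant. The results concern worst-case data. The system has large constant dimensions and one indicator per vector measurement.

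## 1. Introduction

A state estimator in a cyber-physical system has to decide which sensor readings to trust. This decision is combinatorial, but it is made in a restricted setting. The plant is known and does not change, while the record of measurements grows. A useful complexity statement should therefore fix the plant and take only the record as input.

Chen et al. [1] attach a binary indicator to each reading and minimize a joint cost in the indicators and the trajectory. Their GBS estimator returns a one-flip certificate: changing any one indicator and refitting saves at most $\varepsilon$. They bound the number of iterations by $J_0/\varepsilon$, and by a possibly exponential quantity when $\varepsilon=0$ [1, Theorem 3]. This leaves open whether a better analysis, or a different algorithm, could deliver the same certificate much faster.

Existing hardness results allow the model to vary. Mao et al. [2] proved that secure state reconstruction is NP-hard when the system is part of the input. Antonante et al. [3] proved inapproximability for general outlier-robust estimation. Manthey et al. [4] proved PLS-completeness of flips with refitting in $k$-means clustering.

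Results that exploit the time structure are mostly positive. Bhathena et al. [5] solve outlier detection for a scalar Gaussian hidden Markov model exactly in quadratic time. Banded quadratic problems with indicators admit approximation schemes under conditioning assumptions [6], exact algorithms under an additional margin assumption [7], and convexifications that are exact with high probability for random data [8]. Local search can take exponentially many steps on chain-like discrete objectives [9], even at pathwidth three [10]. Dynamic programming solves those instances, however, so they do not obstruct other algorithms.

We show that even a local optimum of the smoothing problem can be hard to find. The contributions are the following.

1. For one fixed system, finding a one-flip optimal set of observations is PLS-complete, and finding a globally optimal set is NP-hard (Theorem 1). To our knowledge, neither was known for a fixed system.
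2. For the same system and $2^{-N/6}\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ a constant, some data force $\Omega(J_0/\varepsilon)$ iterations of GBS from its own initialization, whichever improving flips it chooses (Theorem 2).

The main obstacle is that the system forgets. Distant indicators interact exponentially more weakly than nearby ones, so the nearer effects must cancel to exponential precision. We obtain exact cancellation by letting the indicators select rotations. The cost is then unaffected by these choices, except through one projection at the far end of the record.

Section 2 recalls the results we use, and Section 3 formulates the problem. Sections 4 and 5 encode short-range and long-range costs in the data. Section 6 proves the two theorems, and Section 7 concludes.

**Notation:** $[\,\cdot\,]$ is the indicator of a statement, and $\|\cdot\|$ is the Euclidean or operator norm. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. Rational inputs are written in binary.

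## 2. Local Search and Products of Rotations

### 2.1 The class PLS

The class PLS [11] consists of local optimization problems in which an initial solution, the cost, and an improving neighbor (if one exists) are computable in polynomial time. As usual, we include the search problems that reduce to these. A polynomial-time algorithm for a PLS-complete problem would solve all of them in polynomial time.

For a graph with nonnegative integer weights, let
$$V(\sigma)=\sum_{\{i,v\}\text{ an edge}}w_{iv}[\sigma_i=\sigma_v]$$
be the weight left uncut by a bit vector $\sigma$. Finding $\sigma$ such that no single flip lowers $V$ is PLS-complete on graphs of maximum degree five [12]. Minimizing $V$ is NP-hard already at maximum degree three [13].

### 2.2 The Solovay–Kitaev theorem

Fix a finite, inverse-closed subset of $SU(2)$ with algebraic entries that generates a dense subgroup. The Solovay–Kitaev theorem [14, 15] computes a word in this set within distance $\zeta$ of a given target. The word length and the deterministic running time are polynomial in $\log(1/\zeta)$. The same holds in $SO(3)$, by the double cover.

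Let $U_1$ and $U_3$ be the rotations by $\arccos(3/5)$ about $e_1$ and $e_3$. Their entries are rational. The angle is an irrational multiple of $\pi$, so by the Euler angle decomposition they generate a dense subgroup of $SO(3)$. We use the six-letter alphabet
$$\mathcal U=\{I,\ U_1^{\pm1},\ U_3^{\pm1},\ P\},\qquad P=e_1e_1^\top .$$

## 3. Problem Formulation

### 3.1 System Model and GBS Estimator

The nominal model is
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t .$$
Here $(A,C)$ is observable, and $x_0,w_t,v_t$ are independent centered Gaussian vectors with covariances $P_0,Q,R\succ0$. The readings actually received may be arbitrary.

A *mask* $z\in\{0,1\}^{N+1}$ specifies the retained set $\mathcal O=\{t:z_t=1\}$. Its refitted cost in [1] is
$$J(z)=\min_{x_{0:N}}\Big\{\|x_0\|^2_{P_0^{-1}}+\sum_{t=1}^N\|x_t-Ax_{t-1}\|^2_{Q^{-1}}+\sum_{t\in\mathcal O}\|y_t-Cx_t\|^2_{R^{-1}}\Big\}+\alpha\sum_{t=0}^N(1-z_t).$$
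We set $\alpha=1$, since other values amount to rescaling the data. Let $\Sigma$ be the nominal covariance of the stacked measurements $Y$. Completing the square gives
$$J(z)=Y_{\mathcal O}^\top\Sigma_{\mathcal O}^{-1}Y_{\mathcal O}+\sum_t(1-z_t),\tag{1}$$
where $\Sigma_{\mathcal O}$ is the retained principal submatrix.

GBS initializes the mask by a Kalman filter that discards a reading when its squared prediction residual, weighted by $R^{-1}$, exceeds $\alpha$. Each iteration first tries a simultaneous update, which compares every fitted residual $d_t=\|y_t-C\hat x_t\|^2_{R^{-1}}$ with $\alpha$. If this saves at most $\varepsilon$, GBS makes the first single flip that saves more than $\varepsilon$.

### 3.2 Problem of Interest

Let $z^{(t)}$ be $z$ with bit $t$ flipped. The certificate of [1] is
$$G(z)=\max\{0,\ \max_t\,(J(z)-J(z^{(t)}))\}.$$

**Problem 1.** The system is fixed. Given rational $y_{0:N}$, find a mask with $G(z)\le\varepsilon$.

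For a rational system this problem is in PLS. Indeed, (1) is computable in polynomial time, and distinct values of $J$ differ by at least $2^{-p}$, with $p$ polynomial in the input length. Thus $\lfloor2^pJ\rfloor$ is an equivalent integer cost.

## 4. Encoding Costs in the Data: Short-Range Terms

### 4.1 From a Graph to a System

**Lemma 1.** *Let $\Gamma_1,\dots,\Gamma_\ell\in\mathbb Q^{m\times m}$. For every sufficiently small rational $\rho\in(0,1/20]$, there is an observable rational system with $A$ nilpotent, $P_0,Q\succ0$ and $R=I/2$, such that*
$$\Sigma_{tt}=I,\qquad \Sigma_{t+h,t}=\rho\Gamma_h\ \ (1\le h\le\ell),\qquad\Sigma_{t+h,t}=0\ \ (h>\ell).$$
*Moreover, $\|\Sigma-I\|\le1/10$ at every horizon.*

*Proof.* Let the state have blocks $x^0,\dots,x^\ell\in\mathbb R^m$, with
$$x^j_{t+1}=x^{j+1}_t+w^j_t,\qquad x^{\ell+1}=0,\qquad Cx=x^0 .$$
This shift is nilpotent and observable. Set $Q_{jj}=I/(2\ell+2)$ and $Q_{h0}=Q_{0h}^\top=\rho\Gamma_h$ for $h\ge1$, with all other blocks zero. Then $Q\succ0$ for small $\rho$.

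The choice $P_0=\sum_{j=0}^\ell A^jQ(A^j)^\top$ makes the process stationary, and $\operatorname{cov}(x^0_{t+h},x^0_t)=\sum_jQ_{j+h,j}$. This gives the stated blocks. Finally, $\|\Sigma-I\|\le2\rho\sum_h\|\Gamma_h\|$. $\square$

We regard $(\Sigma-I)/\rho$ as a weighted graph whose nodes are pairs (time, coordinate). Rejecting a reading deletes all nodes at that time. The quadratic term in (1) is a sum over the remaining components, and a component with zero data costs nothing.

Let $T_q$ be the covariance of a path with $q$ nodes and unit edge weights, and let $\Delta_q=\det T_q$, with $\Delta_0=1$. Then $\Delta_q\ge0.9^q$ and $\Delta_q=\Delta_{q-1}-\rho^2\Delta_{q-2}$. Cramer's rule and this recursion give, with $\beta_0=0$,
$$\beta_q:=(T_q^{-1})_{11}=\frac{\Delta_{q-1}}{\Delta_q},\qquad (T_q^{-1})_{1q}=\frac{(-\rho)^{q-1}}{\Delta_q},\qquad \theta_q:=\beta_q-\beta_{q-1}=\frac{\rho^{2q-2}}{\Delta_q\Delta_{q-1}}>0.\tag{2}$$

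### 4.2 Arbitrary Local Costs

Our graph contains the following parts, on disjoint sets of coordinates. Section 5.2 adds four more parts and fixes $\ell$.

- One *free coordinate* has no edges.
- Each set $D=\{0=h_1<\dots<h_q\}\subseteq\{0,\dots,\ell\}$ with $q\ge2$ has $q$ coordinates. For every $t$, the nodes $(t+h_1,1),\dots,(t+h_q,q)$ form a *short path* with unit weights.

**Lemma 2.** *There is a constant $\kappa_0\in(0,1]$, depending only on the system, with the following property. Let $E=\sum_tE_t$, where $E_t$ is a rational-valued function of the bits at times $t,\dots,t+\ell$ and $|E_t|\le B$. Put $\kappa=\kappa_0/B$. Then there are data, supported on the free coordinate and the short paths, for which*
$$J=\mathrm{const}+\kappa E .$$
*Their entries are signed square roots of rationals computable in polynomial time. For these data, and every sufficiently fine rounding of them, GBS starts at $z=0$ and its simultaneous update never changes a mask.*

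The proof is in Appendix A.1. Rounding is harmless because $\|\Sigma_{\mathcal O}^{-1}\|\le2$. Replacing $Y$ by $Y'$ changes each value of $J$ by at most
$$2\|Y-Y'\|\,(\|Y\|+\|Y'\|).\tag{3}$$

## 5. Encoding Costs in the Data: Long-Range Terms

The costs in Lemma 2 can be minimized by dynamic programming. This section first shows that one global linear form is enough to make a chain-like problem hard. It then builds the square of that form into $J$.

### 5.1 A Hard Problem for Narrow Circuits

A *circuit of width $w$* has its gates, including its inputs, arranged in consecutive columns, with at most $w$ gates per column. Each non-input gate is a Boolean function of gates in the same or adjacent columns. The dependencies are acyclic, but they may run in both directions. Each input is matched with an output gate in its own column.

On input $s$, gate $g$ has value $g(s)$, and the outputs form a new input $\mathsf S(s)$.

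**Problem 2.** Given such a circuit and integers $a_g$, put $\phi(s)=\sum_ga_g\,g(s)$. Find $s$ with
$$|\phi(s)|\le|\phi(0)|\qquad\text{and}\qquad|\phi(s)|\le|\phi(\mathsf S(s))|.$$

**Lemma 3.** *For some absolute constant $w$, Problem 2 is PLS-hard at width $w$, and minimizing $|\phi|$ is NP-hard.*

The proof is in Appendix A.2. The circuit performs local search for Max-Cut on duplicated vertex bits, and the linear form checks that the duplicates agree.

### 5.2 Evaluating the Linear Form by Rotations

Reading a string through a product of matrices is an idea from bounded-width branching programs [16] and quantum automata [17]. Here the product arises from the inverse covariance in (1).

**Compiling the circuit.** Let $\Phi=1+\sum_g|a_g|$ and $\tau=1/(10\Phi^2)$. Write $\mathsf R(\vartheta)$ for the rotation by $\vartheta$ about $e_3$. For each gate $g$, use Section 2.2 to find a word approximating $\mathsf R(\tau a_g)$, so that the errors sum to at most $\tau^2/1000$.

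After the column of $g$, insert one new column for each letter of its word. Identity gates carry the values of the two neighboring original columns through the inserted ones. Append one final column, and let $n$ be the total number of columns.

Give every column six *selector* gates, indexed by $\mathcal U$, of which exactly one equals 1:

- a column inserted for $g$ selects its letter if $g(s)=1$, and $I$ otherwise;
- an original column selects $I$;
- column $n$ selects $P$.

The new circuit has polynomial size and width at most $2w+6$. Let $U(s)$ be the product of the letters selected in columns $n-1,\dots,1$, with each word laid out in this order. Then
$$\|U(s)-\mathsf R(\tau\phi(s))\|\le\tau^2/1000.\tag{4}$$

**Layout in time.** Divide time into columns $k=0,\dots,n$ of $\Pi=4w+20$ slots each. The mask holds two copies $b\in\{0,1\}$ of the circuit. In each column, each copy has $2w+6$ gate slots, with the selectors at fixed offsets. It also has slots for a *flag* $f^b_k$, a *ready bit* $r^b_k$, a *lock* $l^b_k$, and a *switch*.

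Column 0 uses only its two switch slots, whose bits are $\gamma_0,\gamma_1$. The switch slots of later columns, and all other vacant slots, are *unused*.

**The four lines.** Each copy $b$ has two periodic graphs whose nodes are 3-vectors. An edge of weight $U$ from one node to another means that the covariance of the second with the first is $\rho U$.

- The *direct line* has nodes at the switch and selector slots of copy $b$. From each node in column $k-1$, an edge of weight $U$ leads to selector $U$ in column $k$.
- The *crossed line* is the same, except that switch $1-b$ replaces switch $b$. An additional node at switch $b$ is joined only to the node at switch $1-b$ of its column, with weight $I$.

To obtain time invariance, include all $\Pi$ translates of each line as disjoint graphs. This takes $3\Pi$ coordinates per line: at time $t$, coordinate triple $j\in\mathbb Z_\Pi$ serves slot $j$ of the translate by $t-j$. The extra translates will carry zero data.

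Set $\ell=4\Pi$, and apply Lemma 1 to these graphs together with those of Section 4.2. This defines the system $\mathcal S_\star$. It depends only on the constant $w$.

Call a mask *sound* if its unused slots are zero and each copy with $\gamma_b=1$ holds a correct evaluation of the circuit on its stored input $s_b$.

**Lemma 4.** *One can compute in polynomial time data on the four lines, whose entries are square roots of rationals, a rational-valued function $\chi(\gamma_0,\gamma_1)$, and a bound $B_1$, such that the cost $\Lambda(z)$ of the lines has these properties.*

*(i) For every mask, $0\le\Lambda\le B_1$.*

*(ii) On sound masks, $\Lambda$ depends only on the switches and on the inputs of the copies with $\gamma_b=1$, and*
$$\Big|\Lambda-\chi(\gamma_0,\gamma_1)-\sum_{b}\gamma_b(2-\gamma_{1-b})\,\phi(s_b)^2\Big|\le\frac1{16}.\tag{5}$$

*Proof.* Consider a path of $q+1$ vector nodes. Its first $q-1$ edges have orthogonal weights $O_1,\dots,O_{q-1}$, and its last edge has weight $P$. Put data $\eta u$ on the first node, where $\|u\|=1$, and zero elsewhere.

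Multiply node $j<q$ by $O_{q-1}\cdots O_j$. This orthogonal change of coordinates preserves the cost and turns each $O_j$ into $I$. The graph splits into one scalar path of $q+1$ nodes, two of $q$ nodes, and two isolated nodes with zero data. By (2), the cost is exactly
$$\eta^2\big(\beta_q+\theta_{q+1}\langle e_1,O_{q-1}\cdots O_1u\rangle^2\big).\tag{6}$$

On both lines of copy $b$, place data only at the node of $\gamma_b$. Use $\eta e_2$ on the direct line and $\eta'e_1$ on the crossed line, where
$$\eta^2=\frac{2}{\tau^2\theta_{n+1}},\qquad\eta'^2=\frac1{\tau^2\theta_{n+2}}.$$
These numbers have polynomial bit length, and (i) holds with $B_1=4(\eta^2+\eta'^2)$.

Now let the mask be sound. If $\gamma_b=0$, both lines cost zero. If $\gamma_b=1$, then by (6) the direct line costs
$$\eta^2\beta_n+2\tau^{-2}\langle e_1,U(s_b)e_2\rangle^2 .$$
The crossed line costs $\eta'^2$ if $\gamma_{1-b}=0$, and otherwise
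$$\eta'^2\beta_{n+1}+\tau^{-2}\langle e_1,U(s_b)e_1\rangle^2 .$$

By (4), the two squared inner products are within $\tau^2/500$ of $\sin^2(\tau\phi)$ and $1-\sin^2(\tau\phi)$, respectively. Also,
$$|\tau^{-2}\sin^2(\tau\phi)-\phi^2|\le\tau^2\phi^4/3\le1/300 .$$
Collect the terms that do not involve $\phi$ into $\chi$. The total error is at most $6(1/500+1/300)<1/16$. $\square$

## 6. Hardness and Iteration Analysis

### 6.1 An Objective without Spurious Local Minima

We let two copies of a circuit feed each other, following Krentel [18] and Schäffer and Yannakakis [19]. The locks are needed here because (5) holds only on sound masks.

A non-input gate is *wrong* if its bit differs from its function of the stored bits. An input of copy $b$ in column $k$ is *wrong* if it differs from $f^{1-b}_k$ times the matching output bit of copy $1-b$. Put $f^b_0=l^b_0=\gamma_b$ and $r^b_{n+1}=1$.

We penalize the following events for both copies and $1\le k\le n$, listed in order of priority.

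| Type | Penalized event | Order within each copy |
|---|---|---|
| H1 | an unused slot equals 1 | any |
| H2 | $l^b_{k-1}=1$ and $l^b_k=0$ | increasing $k$ |
| H3 | a non-input gate in column $k$ is wrong, and $l^b_k=1$ | topological |
| S1 | $f^b_k\ne f^b_{k-1}$ | increasing $k$ |
| S2 | a gate, possibly an input, is wrong | topological |
| S3 | $r^b_k\ne r^b_{k+1}\cdot[\text{copy } b \text{ has no wrong gate in columns }k-1,k]$ | decreasing $k$ |
| S4 | $l^b_k\ne r^b_k$ | any |

The *soft* penalties S1–S4 have weights $1/16,1/32,\dots$ in this order. Their sum is below $1/8$. Let $\omega$ be the smallest of these weights.

Add the switch term
$$-\chi(\gamma_0,\gamma_1)+(2\phi(0)^2+1)(1-\gamma_0)(1-\gamma_1)+\tfrac12\gamma_0\gamma_1,\tag{7}$$
and let $B_2$ bound its absolute value. The *hard* penalties H2–H3 also have successively halved weights, the smallest being $B_1+2B_2+2$. Each H1 penalty has twice the largest of these weights.

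Let $E$ be the sum of all penalties and (7). Each term of $E$ involves at most four consecutive columns, so Lemma 2 applies to it. Put $\mathcal E=E+\Lambda$.

A mask is *feasible* if it incurs no hard penalty. Feasible masks are sound, because a switch that is on forces all locks of its copy to be set. Write $\phi_b=\phi(s_b)$. By (5), every feasible mask satisfies
$$-\tfrac1{16}\le\mathcal E-M\le\tfrac3{16},\qquad M=\begin{cases}2\phi(0)^2+1,&\gamma_0=\gamma_1=0,\\ 2\phi_b^2,&\gamma_b=1,\ \gamma_{1-b}=0,\\ \phi_0^2+\phi_1^2+\tfrac12,&\gamma_0=\gamma_1=1.\end{cases}\tag{8}$$

**Lemma 5.** *If no flip lowers $\mathcal E$ by at least $\omega$, then the mask is feasible, exactly one switch $\gamma_b$ is on, and $s_b$ solves Problem 2.*

*Proof.* Among successively halved weights, each exceeds the sum of all later ones by the smallest weight. We use this throughout.

*Step 1: the mask is feasible.* Clearing an unused slot removes an H1 penalty and affects no other penalty. An H2 penalty is removed by setting $l^b_k$, and an H3 penalty by flipping its gate. These last two flips can create only later penalties. In every case the saving in hard penalties exceeds the possible change in all other terms by more than 1, contrary to the hypothesis.

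In Steps 2–4, each flip preserves feasibility, the switches, and the inputs of copies that are on. It therefore leaves $\Lambda$ and (7) unchanged.

*Step 2: the flags and ready bits are correct.* An S1 or S3 penalty is removed by flipping $f^b_k$ or $r^b_k$, which affects only later penalties. So none is present. Hence $f^b_k=\gamma_b$ for all $k$. Moreover, $r^b_k=1$ exactly when copy $b$ has no wrong gate in any column from $k-1$ onward.

*Step 3: if $\gamma_b=0$, then $l^b=r^b$.* Both sequences are nondecreasing in $k$. If $l^b$ has more ones, clear its first one. If it has fewer, set its last zero; the ready bit of that column is 1, so the column has no wrong gate. Either flip is feasible, removes an S4 penalty, and changes nothing else.

*Step 4: if $\gamma_b=0$, then copy $b$ has no wrong gate.* Suppose that a gate in column $k$ is wrong. By Steps 2 and 3, the locks in column $k$ and its adjacent columns are zero, so flipping the gate is feasible. Since $f^b=0$, the flip does not affect which gates of the other copy are wrong. It removes one S2 penalty and affects only later penalties, a contradiction.

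Thus a copy that is off is fully locked and correctly evaluated. Its input is $0$ if the other copy is off, and $\mathsf S(s_{1-b})$ if the other copy is on.

*Step 5: the switches.* Flipping either switch now preserves feasibility. The values of $M$ are multiples of $1/2$. By (8), a switch flip that lowers $M$ would lower $\mathcal E$ by at least $1/4>\omega$. So no switch flip lowers $M$.

If both switches were off, turning one on would lower $M$ by 1. If both were on, turning off the copy with larger $\phi_b^2$ would lower $M$ by at least $1/2$. Hence exactly one switch $\gamma_b$ is on. Comparing with the two switch flips gives
$$2\phi_b^2\le2\phi(0)^2+1,\qquad 2\phi_b^2\le\phi_b^2+\phi(\mathsf S(s_b))^2+\tfrac12 .$$
Since $\phi$ is integer-valued, $s_b$ solves Problem 2. $\square$

### 6.2 Hardness for Every Algorithm

**Theorem 1 (Hardness for a fixed system).** *For the system $\mathcal S_\star$ with $\alpha=1$:*

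*(i) Problem 1 is PLS-complete for $\varepsilon=0$, and for $\varepsilon=2^{-N^\delta}$ with any fixed $\delta>0$.*

*(ii) Finding a global minimizer of $J$ is NP-hard.*

*Proof.* Membership in PLS was shown in Section 3.2.

Given an instance of Problem 2 of width $w$, apply Lemma 2 to $E$. Add the data of Lemma 4, multiplied by $\sqrt\kappa$. The two sets of data lie in different components of the graph, so $J=\mathrm{const}+\kappa\mathcal E$. By (3), rounding to polynomially many bits gives rational data with
$$|J(z)-\mathrm{const}-\kappa\mathcal E(z)|\le\kappa\omega/4\quad\text{for all }z.\tag{9}$$

A flip that lowers $\mathcal E$ by at least $\omega$ lowers $J$ by at least $\kappa\omega/2$. By Lemma 5, every mask with $G\le\kappa\omega/4$ therefore displays a solution of Problem 2. With Lemma 3, this proves (i) for $\varepsilon=0$.

For the positive tolerance, append columns of unused slots, with H1 penalties, until $2^{-N^\delta}\le\kappa\omega/4$. This does not change $\kappa$ or $\omega$. Polynomially many columns suffice, because $\log(1/(\kappa\omega))$ is polynomial in the instance size.

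For (ii), a global minimizer has $G=0$. It is thus feasible and has exactly one copy on, say with input $s$. For any input $s'$, we obtain a feasible mask by evaluating copy 0 on $s'$, setting its locks and its switch, and clearing all other bits. Comparing the two masks by (8) and (9) gives
$$2\phi(s)^2\le2\phi(s')^2+\tfrac14+\tfrac\omega2 .$$
Hence $s$ minimizes $|\phi|$, and Lemma 3 applies. $\square$

**Remark 1.** The constant $\rho$ can be chosen as small as desired. Theorem 1 therefore holds for systems whose nominal outputs are arbitrarily close to white noise, and independent beyond a fixed lag.

### 6.3 Tightness of the Tolerance Bound

**Theorem 2 (Matching iteration bound).** *For $\mathcal S_\star$ there are constants $c,\varepsilon_0>0$ with the following property. Whenever $2^{-N/6}\le\varepsilon\le\varepsilon_0$, there are rational data on which GBS, from its own initialization, accepts $K$ iterations with*
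$$c\,J_0/\varepsilon\le K\le J_0/\varepsilon,\qquad J_0=N+1 .$$
*This remains true for every rule of choosing among the flips that save more than $\varepsilon$.*

*Proof.* The upper bound is that of [1]: each iteration saves more than $\varepsilon$, and $J\ge0$. For the lower bound we use a redundant binary counter that fills a row of buffers.

Encode $\mathbb Z_6$ by the Johnson code $000,100,110,111,011,001$. Two code words differ in one bit exactly when their values differ by $\pm1$. For $k\ge1$, a block of $6k$ bits holds registers $u_0,\dots,u_{2k-1}$, and we put $u_{2k}=0$. Let $m_i=2$ for $i\le k$ and $m_i=1$ for $i>k$. For $1\le i\le2k$, define buffer contents and weights by
$$a_i=(u_{i-1}-m_iu_i)\bmod6,\qquad W_1=1,\qquad W_{i+1}=m_iW_i+1 .$$
Then $W_i\le3\cdot2^k$ for $i\le2k$.

Buffer $i$ is *legal* if its registers are code words and $a_i\in\{0,1,2\}$. It costs $-W_ia_i$ if legal, and $12\cdot2^k$ otherwise. The zero mask is legal. A flip affects at most two buffers, so a flip that destroys legality raises the cost.

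A flip that preserves legality changes some $u_i$ by $\pm1$. No buffer wraps around, since a change of at most 2 cannot pass over the three illegal residues. An increment of $u_i$ adds one unit to buffer $i+1$ and, if $i\ge1$, takes $m_i$ units from buffer $i$. It lowers the cost by exactly 1. A decrement raises the cost by 1.

Consider any descent from zero to a local minimum. At its end $a_1=2$, since otherwise $u_0$ could be incremented. Inductively $a_i=2$ for all $i$. If $n_i$ counts the increments of $u_i$, then $n_{i-1}=m_in_i+2$ and $n_{2k}=0$. Hence $n_k=2k$ and $n_0\ge2k\,2^k$.

Let $k$ be the largest integer with $\kappa:=\kappa_0/(12\cdot2^k)>2\varepsilon$. For small $\varepsilon_0$ we have
$$k\ge1,\qquad 6k\le N,\qquad 2^k\ge\kappa_0/(48\varepsilon).$$
Place $\lfloor(N+1)/(6k)\rfloor$ disjoint blocks in the horizon, and charge each leftover bit 1 for being set. Realize this cost by Lemma 2, rounding finely enough that $J$ changes by at most $\kappa/4$.

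GBS starts at $z=0$, so $J_0=N+1$, and it makes no simultaneous updates. From a legal mask, the flips that save more than $\varepsilon$ are exactly the legal increments. Therefore
$$K\ge\frac{N+1}{12k}\cdot2k\,2^k\ge\frac{\kappa_0}{288}\cdot\frac{J_0}{\varepsilon}.\qquad\square$$

## 7. Conclusion

The bound $J_0/\varepsilon$ of Chen et al. has the right order, even for one fixed stable system. Replacing GBS by another algorithm cannot give a running time polynomial in the input length and $\log(1/\varepsilon)$, unless all of PLS is solvable in polynomial time.

These results have limitations. The dimensions of $\mathcal S_\star$ are very large, and we have not tried to reduce them. The construction uses one indicator for a whole vector measurement, as in the basic model of [1], and leaves scalar measurements with a vector state open. Finally, the hard data are chosen with high precision, so the theorems say nothing about typical noisy records.

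## Appendix

### A.1 Proof of Lemma 2

Take a short path with $q$ nodes and retention bits $z_1,\dots,z_q$. Give it data $(\eta,0,\dots,0,\pm\eta)$. By (2), its cost is
$$\eta^2\Big(\sum_{j=1}^q\theta_j\,(z_1\cdots z_j+z_{q-j+1}\cdots z_q)\pm\frac{2(-\rho)^{q-1}}{\Delta_q}\,z_1\cdots z_q\Big).$$
The two possible coefficients of $z_1\cdots z_q$ are
$$\eta^2\,\frac{2\rho^{q-1}}{\Delta_q}\Big(\frac{\rho^{q-1}}{\Delta_{q-1}}\pm1\Big).$$
They have opposite signs, because $\Delta_{q-1}\ge0.9^{q-1}>\rho^{q-1}$. So any rational coefficient is obtained with a rational $\eta^2\ge0$.

Expand $\kappa E$ as a multilinear polynomial. Its coefficients are $O(\kappa_0)$, and each monomial of degree at least two has its own short path. Proceed from degree $\ell+1$ down to degree 2. Match each coefficient on its path, and subtract the cost of that path from the polynomial. This alters, besides the matched monomial, only monomials on proper subsets of its bits.

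There are $\ell$ rounds, and each bit lies on boundedly many paths. Thus all values $\eta^2$ and the remaining linear coefficients $\lambda_t$ are $O(\kappa_0)$. Put $\sqrt{1+\lambda_t}$ on the free coordinate at time $t$. Together with the rejection penalty, it contributes $1+\lambda_tz_t$. This proves the identity for $J$.

At a rejected time, the fit in the free coordinate is zero, so $d_t\ge2(1+\lambda_t)$. The same bound applies to the prediction residual in the initialization. At a retained time, the residual is $R(\Sigma_{\mathcal O}^{-1}Y_{\mathcal O})_t$. Only boundedly many short paths meet time $t$, so
$$d_t=\tfrac12\|(\Sigma_{\mathcal O}^{-1}Y_{\mathcal O})_t\|^2=\tfrac12+O(\kappa_0).$$
For small $\kappa_0$, rejected readings have $d_t>3/2$ and retained readings have $d_t<3/4$, at every mask. These strict inequalities survive fine rounding, which proves the statements about GBS. $\square$

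### A.2 Proof of Lemma 3

Take a Max-Cut instance of maximum degree five on vertices $1,\dots,\nu$, and write $i\sim v$ for adjacency. Use columns $(i,j)\in\{1,\dots,\nu\}^2$ in lexicographic order.

**Inputs.** Column $(i,j)$ holds a pointer bit $u_{ij}$. Column $(i,1)$ also holds the cut bit $\sigma_i$, a head bit $h_i$, and a duplicate $c_{iv}$ of $\sigma_v$ for each $v\sim i$. An input is *valid* if at most one pointer bit is set and
$$h_j=\sum_iu_{ij}\quad\text{for all }j,\qquad c_{vi}=\sigma_i+(1-2\sigma_i)\sum_{j\le v}u_{ij}\quad\text{for all }v\sim i.\tag{10}$$

A valid input is *idle* if it has no pointer. All its duplicates are then correct. With the pointer at $(i,j)$, the head is at $j$, and the incorrect duplicates are exactly the $c_{vi}$ with $v\ge j$. The zero input is valid.

**Successor.** On an idle input, find the first vertex $i$ whose flip lowers $V$. Flip $\sigma_i$, and set $u_{i1}=h_1=1$. If there is no such vertex, change nothing.

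With the pointer at $(i,j)$, flip $c_{ji}$ if $j\sim i$. Then move the pointer to $(i,j+1)$ and the head to $j+1$, or erase both if $j=\nu$. These rules preserve validity. The behavior on invalid inputs will not matter.

**Width.** The OR of one bit per column can be computed by a left-to-right chain of gates and announced to all columns by a right-to-left chain. A constant number of such chains do the following:

- detect whether there is a pointer, and whether there are at least two;
- locate the first improving vertex and announce its existence, since column $(i,1)$ can test vertex $i$ from its own bits;
- announce which of the five duplicate slots must be flipped at the head, since this slot is determined by the pointer column $(i,j)$.

Identity gates carry $\sigma_i,h_i$ and the $c_{iv}$ through columns $(i,1),\dots,(i,\nu)$. This also lets the head advance to the next vertex. Finally, include gates for $[\sigma_i=c_{iv}]$, $u_{ij}\sigma_i$ and $u_{ij}[\sigma_i=c_{iv}]$. The total width is an absolute constant $w$.

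**Linear form.** Validity says that certain integer linear forms $L_1,\dots,L_p$ in the gate values vanish. These are the equations (10) and the gate that detects two pointers. On valid inputs, every edge satisfies
$$[\sigma_v=\sigma_i]=[\sigma_v=c_{vi}]+\sum_{j\le v}u_{ij}\big(2[\sigma_i=c_{iv}]-1\big).$$
Indeed, the sum vanishes if $c_{vi}$ is correct. Otherwise $c_{iv}$ is correct, and the sum repairs the first term. Hence there is an integer linear form $F$ in the gate values such that, on valid inputs,
$$F=(\nu+1)V(\sigma)+\sum_{i,j}(\nu+1-j)\,u_{ij}\ \ge0 .$$
Advancing or erasing the pointer lowers $F$ by 1. Starting an improving flip lowers the first term by at least $\nu+1$ and raises the second by $\nu$. So $\mathsf S$ strictly lowers $F$ at every valid input, except at idle inputs whose cut is locally optimal.

Let the integer $B_0\ge1$ bound $|F|$ and all $|L_i|$ on all inputs. Put $H=2B_0+1$ and
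$$\phi=F+\sum_{i=1}^pH^iL_i .$$
On valid inputs, $\phi=F\in[0,B_0]$. On an invalid input, let $i$ be the largest index with $L_i\ne0$. Then
$$|\phi|\ge H^i-B_0\,\frac{H^i-1}{H-1}>\frac{H^i}2>B_0 .$$

Consequently, $|\phi(s)|\le|\phi(0)|$ forces $s$ to be valid. The second condition of Problem 2 then forces its cut to be locally optimal. Likewise, a minimizer of $|\phi|$ is an idle input whose cut minimizes $V$. All coefficients have polynomial bit length, so both claims follow from Section 2.1. $\square$
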